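\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Nd}{N^{\downarrow}}
\DeclareMathOperator{\CH}{CH}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\Tow}{Tow}
\newcommand{\Select}{\mathrm{Select}}

\title{A Short Proof of Private High-Dimensional Function Evaluation}
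\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Afzali, Ashtiani and Smith that every function $f$ with a finite range $\cY\subseteq\bR^d$ can be evaluated privately as a black box. Their evaluator queries $f$ only on subsets of the dataset that omit at most $\lambda$ records, and returns a point in the convex hull of the values of $f$ on these subsets.

We give a short, self-contained proof for both pure and approximate differential privacy. It rests on two observations. First, one formula turns $f$ into nested convex sets that interlace on neighboring datasets, without any estimate of the dataset size. The pure evaluator is then a single run of the exponential mechanism. Second, in the usual $\log^*$ recursion, a correctly chosen scale determines a dyadic block that is the same for all neighboring datasets, so the block need not be selected privately. The only randomness in the approximate evaluator is then the noise added to $O(d\log^*|\cY|)$ numbers.

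The proof recovers the pure bound on $\lambda$. In the approximate bound it replaces $8^{\log^*|\cY|}$ by $2^{\log^*|\cY|}$, and the evaluator never fails.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} asks that the output distribution of an algorithm barely change when one record enters or leaves its input. The usual way to release a statistic $f(S)$ under this constraint is to perturb it in proportion to the global sensitivity of $f$. This is of no help when $f$ is an untrusted program whose sensitivity cannot be verified, or when one inserted record can move $f$ arbitrarily far.

Both obstacles can be avoided by looking only at deletions. Let $\Nd_\lambda(S)$ consist of the subsets of $S$ that omit at most $\lambda$ records. Linder, Raskhodnikova, Smith and Steinke~\cite{LRSS25} showed that a real-valued function with finite range can be evaluated privately from its values on $\Nd_\lambda(S)$, with an answer between the smallest and the largest of them. Afzali, Ashtiani and Smith~\cite{AAS26} posed and solved the vector-valued problem:
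\begin{quote}
Given $S$ and oracle access to a function $f$ with values in a finite set $\cY\subseteq\bR^d$, privately find a point in the convex hull of $f(\Nd_\lambda(S))$, querying $f$ only on $\Nd_\lambda(S)$, with $\lambda$ as small as possible.
\end{quote}

Their proof reduces the problem to private quasi-concave optimization (QCO) and then builds an optimizer. The reduction uses a noisy estimate of $|S|$ and a separate branch for small datasets. As that estimate is only approximately private, the pure evaluator also needs a mixing step to restore pure privacy. The optimizer uses a canonical extension of quasi-concave functions, an inductively constructed grid, and a recursion that calls the GAP-MAX algorithm and the exponential mechanism at every level. Our goal is a proof that needs none of these components.

\subsection{Our contributions and techniques}

We prove the main theorem of~\cite{AAS26} in a slightly stronger form.

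\begin{theorem}[Informal version of Theorems~\ref{thm:approx} and~\ref{thm:pure}]
For every finite $\cY\subseteq\bR^d$, the problem above can be solved
\begin{enumerate}
\item under $(\eps,\delta)$-differential privacy, on every run, with $\lambda=\tilde O\big(d^{2.5}\,2^{\log^*|\cY|}\log(1/\delta)/\eps\big)$;
\item under $(\eps,0)$-differential privacy, with high probability, with $\lambda=O\big(d^3\log|\cY|/\eps\big)$.
\end{enumerate}
\end{theorem}

The only outside results in the proof are the theorems of Helly and Carath\'eodory, the exponential mechanism, and composition of Gaussian mechanisms. The proof works throughout with one object, which we call a \emph{chain}: nested sets $P_0(S)\supseteq\dots\supseteq P_m(S)$ such that $P_{k+1}(S)\subseteq P_k(S')$ whenever $S$ and $S'$ are neighbors. The task is always to find a point of $P_0(S)$, given that $P_m(S)$ is nonempty. Two observations account for most of the savings.

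\emph{The dataset size is not needed.} Earlier evaluators consider the subsets of $S$ whose size exceeds a cutoff, and the cutoff has to be chosen privately. We instead divide the deletion budget $\lambda$ between an intersection and a convex hull:
\[
P_k(S)=\bigcap_{T\in\Nd_k(S)}\CH\big(f(\Nd_{\lambda-k}(T))\big).
\]
Passing from $k$ to $k+1$ widens the outer neighborhood, which absorbs a deletion, and narrows the inner one, which absorbs an insertion. So these sets form a chain. By Helly's theorem they are nonempty for $k\le\lambda/(d+1)$, whatever the size of $S$.

\emph{The block is free.} In one dimension, the standard recursion finds a scale, then privately selects a block of the domain at that scale, and then tests the endpoints of the block. We omit the middle step. At a correct scale, a deep interval of the chain lies inside one dyadic block. By the chain property, the next interval of every neighboring dataset lies inside the same block. The block can therefore be read directly from the data. With bounded noise the scale is always correct, so no stability test is needed either. Each level of the recursion just compares three points.

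We reach $d$ dimensions by fixing one coordinate at a time, as in earlier work. The candidates for a coordinate are chosen after the preceding coordinates are known, so no grid has to be prepared.

\subsection{Related work}

The closest work is~\cite{AAS26}. The problem and the theorem are theirs. So is the plan of intersecting convex hulls of values of $f$, applying Helly's theorem, and searching a finite set that meets all such intersections. We keep this plan, but use none of their lemmas in proving the theorem. Their size cutoff goes back to Kohli and Laskowski~\cite{KL23} and to~\cite{LRSS25}, which builds on the shifted inverse mechanism of Fang, Dong and Yi~\cite{FDY22}.

Recursion on the scale is due to Beimel, Nissim and Stemmer~\cite{BNS13}. Its dyadic form, including the test of block endpoints, comes from the interior point algorithm of Bun, Nissim, Stemmer and Vadhan~\cite{BNSV15}; see also the generalized interior point problem of~\cite{BDRS18}. Cohen, Lyu, Nelson, Sarl\'os and Stemmer~\cite{CLNSS23} showed that the optimal error of one-dimensional QCO is $\tilde\Theta(2^{\log^*|\cY|})$, so the base $2$ is already known there. Citing their optimizer would shorten~\cite{AAS26}, but it would import their Reorder-Slice-Compute analysis and leave the reduction and the grid in place. The coordinatewise method was introduced by Beimel, Moran, Nissim and Stemmer~\cite{BMNS19} for center points, and was developed further for halfspaces in~\cite{KMST20,KT26}.

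Releasing a locally constant value without noise is the idea behind propose-test-release~\cite{DL09}. Our privacy proof fixes a pair of neighbors and builds one of them into the algorithm, which is a simple case of the simulation technique of~\cite{CLNSS23}. Our proof of Lemma~\ref{lem:candidates} adapts a standard step in the proof of the fractional Helly theorem~\cite[Section~8.1]{Mat02}. To our knowledge, the cutoff-free chain and the recursion without block selection are new.

\paragraph{Paper organization.} Section~\ref{sec:eval} gives the definitions and the two main theorems. Section~\ref{sec:chains} introduces chains and states our selection results, and Section~\ref{sec:reduction} derives the main theorems from them. Section~\ref{sec:inst} notes a consequence for QCO. The appendices contain the cited tools and the remaining proofs.

\section{Private black-box evaluation in high dimensions}\label{sec:eval}

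We use the model of~\cite{AAS26}. A dataset is a finite multiset over a domain $\cU$, and $\cU^*$ is the set of all datasets. Sizes, inclusions, intersections and differences of datasets count multiplicities. Two datasets are \emph{neighbors} if one is obtained from the other by deleting a record. We write $S\simeq S'$ if $S$ and $S'$ are equal or are neighbors.

An algorithm $\cA$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\cA(S)\in E]\le e^\eps\Pr[\cA(S')\in E]+\delta$ for all $S\simeq S'$ and all events $E$. A function $q:\cU^*\to\bR$ has \emph{sensitivity at most $1$} if $|q(S)-q(S')|\le1$ for all $S\simeq S'$. We write $\CH$ for the convex hull. Let $\Tow(0)=1$ and $\Tow(\ell)=2^{\Tow(\ell-1)}$, and let $\log^*n$ be the least $\ell$ with $n\le\Tow(\ell)$.

\begin{definition}[Down-neighborhood]
For an integer $k\ge0$, let $\Nd_k(S)=\{T\subseteq S:|S\setminus T|\le k\}$.
\end{definition}

\begin{definition}[Black-box evaluator~\cite{AAS26}]
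Fix a public, finite, nonempty set $\cY\subseteq\bR^d$. An oracle algorithm is an \emph{$(\eps,\delta)$-DP $(\lambda,\beta)$-black-box evaluator} if, for every oracle $f:\cU^*\to\cY$,
\begin{itemize}
\item it is $(\eps,\delta)$-DP;
\item on every input $S$ and every run, all of its queries lie in $\Nd_\lambda(S)$;
\item on every input $S$, its output lies in $\CH(f(\Nd_\lambda(S)))$ except with probability at most $\beta$.
\end{itemize}
\end{definition}

For the rest of the paper, fix $\cY$ and $\eps,\delta,\beta\in(0,1)$, and put
\[
L=\log^*|\cY|+2 .
\]
We assume $|\cY|\ge2$, since otherwise there is nothing to evaluate. All implied constants are absolute.

\begin{theorem}[Approximate-DP evaluator]\label{thm:approx}
There is an $(\eps,\delta)$-DP $(\lambda,0)$-black-box evaluator with
\[
\lambda=O\left(\frac{d^{2.5}\,2^L\sqrt L}{\eps}\,\log\frac{dL}{\delta}\right).
\]
\end{theorem}

\begin{theorem}[Pure-DP evaluator]\label{thm:pure}
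There is an $(\eps,0)$-DP $(\lambda,\beta)$-black-box evaluator with
\[
\lambda=O\left(\frac{d^3\log|\cY|+d\log(1/\beta)}{\eps}\right).
\]
\end{theorem}

An evaluator remains valid when $\lambda$ or $\beta$ is increased. These theorems therefore imply the bounds $\tilde O(d^{2.5}8^{\log^*|\cY|}\log(1/\beta\delta)/\eps)$ and $O(d^3\log(|\cY|/\beta)/\eps)$ of~\cite{AAS26}.

\section{Private selection from chains}\label{sec:chains}

In this section, we define chains and state how long a chain must be for a point to be selected from it privately.

\begin{definition}[Chain and depth]
A \emph{chain of length $m$} in a set $X$ assigns sets $P_0(S),\dots,P_m(S)\subseteq X$ to every dataset $S$, so that
\begin{equation}\label{eq:chain}
P_{k+1}(S)\subseteq P_k(S')\qquad\text{for all }0\le k<m\text{ and all }S\simeq S'.
\end{equation}
The \emph{depth} of $x\in X$ is $\depth_P(S,x)=|\{k:x\in P_k(S)\}|$.
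\end{definition}

Taking $S'=S$ shows that the sets are nested. Hence $x\in P_k(S)$ if and only if $\depth_P(S,x)\ge k+1$. With this, \eqref{eq:chain} says that $\depth_P(\cdot,x)$ has sensitivity at most $1$ for every $x$.

\begin{definition}[Cell]
A \emph{cell} is an intersection of one or more sets of the form $\CH(A)$ with $A\subseteq\cY$.
\end{definition}

Cells are compact and convex, and there are at most $2^{2^{|\cY|}}\le\Tow(L)$ of them. A \emph{selector} is an algorithm that is given the sets $P_0(S),\dots,P_m(S)$ and outputs a point. Its privacy is measured with respect to $S$, for a fixed chain $P$.

\begin{theorem}[Approximate-DP selection]\label{thm:sel-approx}
For some $m=O\big(d^{1.5}2^L\sqrt L\log(dL/\delta)/\eps\big)$ there is a selector that, for every length-$m$ chain $P$ of nonempty cells, is $(\eps,\delta)$-DP and always outputs a point of $P_0(S)$.
\end{theorem}

The selector and its analysis are in Appendix~\ref{app:selection}. For pure privacy, all we need is a small public set of candidates. The next lemma is a slightly weaker form of the domain extension lemma of~\cite{AAS26}, which has exponent $d^2$. We give a one-paragraph proof in Appendix~\ref{app:candidates}.

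\begin{lemma}\label{lem:candidates}
Some set $Z\subseteq\bR^d$ with $|Z|\le|\cY|^{d(d+1)}$ meets every nonempty cell.
\end{lemma}

\begin{theorem}[Pure-DP selection]\label{thm:sel-pure}
For $m=\big\lceil\frac2\eps\ln\big(|\cY|^{d(d+1)}/\beta\big)\big\rceil$ there is a selector that, for every length-$m$ chain $P$ of nonempty cells, is $(\eps,0)$-DP and outputs a point of $P_0(S)$ with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
Run the exponential mechanism (Theorem~\ref{thm:exp}) on $Z$ with score $\depth_P$. Since $Z$ meets $P_m(S)$, the best score is $m+1$. With probability at least $1-\beta$, the output has score at least $1$ and so lies in $P_0(S)$.
\end{proof}

\section{Black-box evaluation using chains}\label{sec:reduction}

In this section, we attach a chain of nonempty cells to an arbitrary function and deduce the main theorems.

\begin{definition}[The chain of a function]
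Let $f:\cU^*\to\cY$, let $m\ge0$ be an integer, and put $\lambda=(d+1)m$. For $0\le k\le m$, define
\[
P^f_k(S)=\bigcap_{T\in\Nd_k(S)}\CH\big(f(\Nd_{\lambda-k}(T))\big).
\]
\end{definition}

\begin{claim}\label{claim:chain}
$P^f$ is a chain.
\end{claim}

\begin{claim}\label{claim:nonempty}
$P^f_m(S)\ne\emptyset$ for every dataset $S$.
\end{claim}

Both claims are proved in Appendix~\ref{app:reduction}. The same algorithm now serves for both kinds of privacy.

\begin{algorithm}[H]
\caption{Black-Box Evaluator}\label{alg:eval}
\begin{algorithmic}[1]
\Require A dataset $S$, an oracle $f:\cU^*\to\cY$, and a selector for chains of length $m$.
\State Set $\lambda=(d+1)m$ and query $f$ on every member of $\Nd_\lambda(S)$.
\State \Return the output of the selector on $P^f_0(S),\dots,P^f_m(S)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorems~\ref{thm:approx} and~\ref{thm:pure}]
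If $T\in\Nd_k(S)$, then $\Nd_{\lambda-k}(T)\subseteq\Nd_\lambda(S)$. So the queries of Algorithm~\ref{alg:eval} determine all the sets $P^f_k(S)$. These sets are cells by definition, and by the two claims $P^f$ is a chain of nonempty cells. Moreover, $P^f_0(S)=\CH(f(\Nd_\lambda(S)))$. The selector of Theorem~\ref{thm:sel-approx} therefore gives Theorem~\ref{thm:approx}, and that of Theorem~\ref{thm:sel-pure} gives Theorem~\ref{thm:pure}, in each case with $\lambda=(d+1)m$.
\end{proof}

\section{Instantiation: private quasi-concave optimization}\label{sec:inst}

Our proof does not pass through a general optimizer, but it yields one.

\begin{corollary}\label{cor:qco}
Let $Q:\cU^*\times\CH(\cY)\to\bR$ have sensitivity at most $1$ in its first argument, and suppose that every set $\{x:Q(S,x)\ge\tau\}$ is a cell. Let $m$ be as in Theorem~\ref{thm:sel-approx}. Then some $(\eps,\delta)$-DP algorithm always outputs $\hat y\in\CH(\cY)$ with $Q(S,\hat y)\ge\max_xQ(S,x)-2m$.
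\end{corollary}

\begin{proof}
There are finitely many cells, so $Q(S,\cdot)$ takes finitely many values and has a maximum $M(S)$. The difference $M(S)-Q(S,x)$ changes by at most $2$ between neighbors. Hence the sets $P_k(S)=\{x:M(S)-Q(S,x)\le2(m-k)\}$ form a chain of nonempty cells. Apply Theorem~\ref{thm:sel-approx}.
\end{proof}

The hypotheses hold for the three objectives optimized in~\cite{AAS26}: canonical extensions of discrete quasi-concave functions of sensitivity $1$, their CDI depth, and the Tukey depth of a dataset over $\cY$. Their approximate-DP guarantees for these objectives follow as well.

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system. It has not been checked by a human referee or a proof assistant.

\appendix

\section{Preliminaries}

\subsection{Privacy tool-box}

\begin{theorem}[Exponential mechanism~\cite{MT07}]\label{thm:exp}
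Let $Z$ be finite and nonempty, and let $q(\cdot,z)$ have sensitivity at most $1$ for each $z\in Z$. Sampling $\hat z\in Z$ with probability proportional to $\exp(\eps q(S,\hat z)/2)$ is $(\eps,0)$-DP. With probability at least $1-\beta$, it gives $q(S,\hat z)\ge\max_{z\in Z}q(S,z)-\frac2\eps\ln(|Z|/\beta)$.
\end{theorem}

To \emph{measure} a function $q$ of sensitivity at most $1$ on input $S$ is to obtain $q(S)$ plus a fresh, independent sample of noise. An \emph{$n$-measurement algorithm} accesses its input only through at most $n$ measurements, each of which may be chosen using the earlier answers.

\begin{theorem}[Gaussian composition {\cite[Propositions~1.3 and~1.6, Lemma~2.3]{BS16}}]\label{thm:gauss}
Let $\rho=n/(2\sigma^2)$ and $\gamma\in(0,1)$. With noise $\mathcal N(0,\sigma^2)$, every $n$-measurement algorithm is $\big(\rho+2\sqrt{\rho\ln(1/\gamma)},\,\gamma\big)$-DP.
\end{theorem}

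The cited statements concern one pair of inputs at a time, so they apply to any neighbor relation. We need bounded noise, which a routine clipping argument provides; see~\cite{DK22} for sharper results.

\begin{lemma}[Bounded noise]\label{lem:noise}
For every $n\ge1$ there are an integer $t=O(\sqrt n\log(2n/\delta)/\eps)$ and a noise distribution on $[-t,t]$ with which every $n$-measurement algorithm is $(\eps,\delta)$-DP.
\end{lemma}

\begin{proof}
Let $\gamma=\delta/5$, $\sigma=2\sqrt{n\ln(1/\gamma)}/\eps$ and $t=\lceil\sigma\sqrt{2\ln(2n/\gamma)}\rceil$. Then $\rho\le\eps/8$ and $2\sqrt{\rho\ln(1/\gamma)}=\eps/\sqrt2$, so noise $\mathcal N(0,\sigma^2)$ gives $(\eps,\gamma)$-DP. Now clip each noise sample to $[-t,t]$. The probability that any of the $n$ samples changes is at most $2ne^{-t^2/(2\sigma^2)}\le\gamma$. Thus the probability of each event changes by at most $\gamma$ on each input. The clipped algorithm is therefore $(\eps,(2+e^\eps)\gamma)$-DP, and $(2+e^\eps)\gamma\le\delta$.
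\end{proof}

\subsection{Convex analysis}

Both of the following theorems can be found in~\cite[Chapter~1]{Mat02}.

\begin{theorem}[Helly]
If finitely many convex sets in $\bR^d$ have no common point, then some $d+1$ or fewer of them have no common point.
\end{theorem}

\begin{theorem}[Carath\'eodory]
If $A\subseteq\bR^d$ and $x\in\CH(A)$, then $x$ lies in the convex hull of at most $d+1$ points of $A$.
\end{theorem}

\section{Omitted proofs from Section~\ref{sec:chains}}\label{app:candidates}

\begin{proof}[Proof of Lemma~\ref{lem:candidates}]
Call the convex hull of any $d+1$ points of $\cY$, not necessarily distinct, a simplex. For each $d$-tuple of simplices with nonempty intersection, put into $Z$ the unique point of least Euclidean norm in that intersection. Then $|Z|\le|\cY|^{d(d+1)}$. Now let $x$ be the point of least norm in a nonempty cell $\bigcap_j\CH(A_j)$. By Carath\'eodory's theorem there are simplices $C_j$ with $x\in C_j\subseteq\CH(A_j)$. The sets $C_j$ and the convex set $D=\{z:\|z\|<\|x\|\}$ have no common point, so by Helly's theorem some $d+1$ or fewer of these sets have none. One of them must be $D$, because every $C_j$ contains $x$. So some $d$-tuple of the $C_j$, with repetitions allowed, has an intersection that contains $x$ and misses $D$. Hence $x\in Z$.
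\end{proof}

\section{Omitted proofs from Section~\ref{sec:reduction}}\label{app:reduction}

\begin{proof}[Proof of Claim~\ref{claim:chain}]
Let $S\simeq S'$, $k<m$ and $T'\in\Nd_k(S')$, and put $T=T'\cap S$. Then
\[
|S\setminus T|\le|S\setminus S'|+|S'\setminus T'|\le k+1
\qquad\text{and}\qquad
|T'\setminus T|\le|S'\setminus S|\le1 .
\]
So $T\in\Nd_{k+1}(S)$ and $\Nd_{\lambda-k-1}(T)\subseteq\Nd_{\lambda-k}(T')$. It follows that
\[
P^f_{k+1}(S)\subseteq\CH\big(f(\Nd_{\lambda-k-1}(T))\big)\subseteq\CH\big(f(\Nd_{\lambda-k}(T'))\big).
\]
Intersecting over all $T'$ gives $P^f_{k+1}(S)\subseteq P^f_k(S')$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:nonempty}]
Take any $T_0,\dots,T_d\in\Nd_m(S)$ and let $U=T_0\cap\dots\cap T_d$, which may be the empty dataset. For each $i$,
\[
|T_i\setminus U|\le\sum_{j\ne i}|S\setminus T_j|\le dm=\lambda-m .
\]
So $f(U)\in\CH(f(\Nd_{\lambda-m}(T_i)))$ for every $i$. Thus any $d+1$ or fewer of the finitely many convex sets that define $P^f_m(S)$ share a point. By Helly's theorem, all of them do.
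\end{proof}

\section{Approximate-DP selection}\label{app:selection}

In this section, we prove Theorem~\ref{thm:sel-approx}. All measurements use the noise of Lemma~\ref{lem:noise} for $n=3dL$, so each has error at most $t=O(\sqrt{dL}\log(dL/\delta)/\eps)$.

\subsection{One-dimensional algorithm}

Let $X_\ell=\{0,\dots,\Tow(\ell)-1\}$. An \emph{interval} is a possibly empty set of consecutive integers. A \emph{block} of size $2^s$ is an interval of $2^s$ integers whose first element is a multiple of $2^s$. Put
\[
m_\ell=(2^\ell-1)(2t+2),\qquad\text{so that}\qquad m_0=0\quad\text{and}\quad m_\ell=2m_{\ell-1}+2t+2 .
\]

\begin{algorithm}[H]
\caption{One-Dimensional Selection, $\Select_\ell(I,S)$}\label{alg:one}
\begin{algorithmic}[1]
\Require A length-$m_\ell$ chain $I$ of intervals in $X_\ell$, and a dataset $S$.
\State If $\ell=0$, \Return $0$. Otherwise set $r=m_\ell-2=2m_{\ell-1}+2t$.
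\State For $0\le k\le m_{\ell-1}$ and any dataset $T$, define $J_k(T)$ as the set of $s\in X_{\ell-1}$ such that
\Statex \qquad (a) $I_{2t+k}(T)$ contains a multiple of $2^s$, and
\Statex \qquad (b) $I_{r-k}(T)$ is contained in a block of size $2^{s+1}$.
\State Set $s=\Select_{\ell-1}(J,S)$.
\State Set $u=2^{s+1}\lfloor\min I_{r+1}(S)/2^{s+1}\rfloor$, or $u=0$ if $I_{r+1}(S)$ is empty.\label{line:block}
\State Measure $\depth_I(\cdot,x)$ on $S$ for each candidate $x\in\{u,\,u+2^s,\,u+2^{s+1}\}\cap X_\ell$.\label{line:measure}
\State \Return the candidate with the largest answer, taking the smallest in case of a tie.
\end{algorithmic}
\end{algorithm}

The sets $J_k(T)$ are defined for all $T$ for the sake of the analysis; a run computes them only for $T=S$. The recursive call is legitimate by the following claim.

\begin{claim}\label{claim:scales}
If $I$ is a chain of intervals, then so is $J$.
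\end{claim}

\begin{proof}
Condition (a) persists when $s$ decreases and condition (b) persists when $s$ increases, so each $J_k(T)$ is an interval. If $T\simeq T'$ and $k<m_{\ell-1}$, then $I_{2t+k+1}(T)\subseteq I_{2t+k}(T')$ and $I_{r-k}(T')\subseteq I_{r-k-1}(T)$. The first inclusion carries (a) from $J_{k+1}(T)$ to $J_k(T')$, and the second carries (b).
\end{proof}

\begin{lemma}\label{lem:one}
If $I_{m_\ell}(S)\ne\emptyset$, then every run of $\Select_\ell(I,S)$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each execution of line~\ref{line:block}, at any level of the recursion, would give the same $u$ if $S$ were replaced in that line by any $S'\simeq S$.
\item The output lies in $I_0(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\ell$. For $\ell=0$ we have $I_0(S)=X_0=\{0\}$, and both statements hold. Let $\ell\ge1$.

\emph{A scale exists.} For $k=m_{\ell-1}$, conditions (a) and (b) refer to the same nonempty interval $A=I_{2t+m_{\ell-1}}(S)$. Let $s^*\ge0$ be least such that $A$ lies in a block of size $2^{s^*+1}$. Since $X_\ell$ is itself a block of size $2^{\Tow(\ell-1)}$, we have $s^*\in X_{\ell-1}$. Also, $A$ contains a multiple of $2^{s^*}$. This is clear if $s^*=0$; otherwise $A$ meets two blocks of size $2^{s^*}$ and contains the first element of the later one. So $s^*\in J_{m_{\ell-1}}(S)$. By induction, the recursive call satisfies (i) and returns some $s\in J_0(S)$.

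\emph{Neighbors agree on the block.} By (b) with $k=0$, some block $B$ of size $2^{s+1}$ contains $I_r(S)$. For every $S'\simeq S$, the chain property gives
\[
\emptyset\ne I_{r+2}(S)\subseteq I_{r+1}(S')\subseteq I_r(S)\subseteq B .
\]
So line~\ref{line:block} gives $u=\min B$ for every such $S'$, including $S$ itself. This proves (i).

\emph{Some candidate is deep.} The interval $I_{2t}(S)$ contains $I_r(S)$, so it meets $B$. By (a) with $k=0$, it contains a multiple $z$ of $2^s$. If $z\le u$, the interval contains $u$. If $z\ge u+2^{s+1}$, it contains $u+2^{s+1}$. Otherwise $z=u+2^s$. In each case some candidate has depth at least $2t+1$. Every answer has error at most $t$, so the returned candidate has depth at least $1$. This proves (ii).
\end{proof}

\subsection{High-dimensional algorithm}

We take $m=d\,m_L=O(d\,2^Lt)$, which is the length claimed in Theorem~\ref{thm:sel-approx}.

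\begin{algorithm}[H]
\caption{High-Dimensional Selection}\label{alg:high}
\begin{algorithmic}[1]
\Require A length-$d\,m_L$ chain $P$ of cells, and a dataset $S$.
\For{$i=1,\dots,d$}
\State For each cell $K$, let $\pi_i(K)=\{x_i:x\in K\text{ and }x_j=\hat y_j\text{ for all }j<i\}$.
\State By a fixed rule, choose a set $V_i$ of $\Tow(L)$ reals that meets every nonempty $\pi_i(K)$.
\State For $0\le k\le m_L$ and any dataset $T$, define $I_k(T)=V_i\cap\pi_i\big(P_{(d-i)m_L+k}(T)\big)$.
\State Set $\hat y_i=\Select_L(I,S)$, identifying $V_i$ with $X_L$ in increasing order.
\EndFor
\State \Return $(\hat y_1,\dots,\hat y_d)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sel-approx}]
The set $V_i$ exists because there are at most $\Tow(L)$ cells, and it depends only on $\cY$ and $\hat y_1,\dots,\hat y_{i-1}$. The map $\pi_i$ preserves inclusion and convexity. So $I$ is a chain of intervals, whatever the earlier coordinates are. A run uses only the sets $P_0(S),\dots,P_m(S)$, so Algorithm~\ref{alg:high} is a selector.

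\emph{Utility.} We show that after $i$ iterations, some point of $P_{(d-i)m_L}(S)$ has $\hat y_1,\dots,\hat y_i$ as its first $i$ coordinates. For $i=0$, this holds because $P_m(S)\ne\emptyset$. If it holds for $i-1$, then $\pi_i(P_{(d-i+1)m_L}(S))$ is nonempty and so meets $V_i$. That is, $I_{m_L}(S)\ne\emptyset$. Lemma~\ref{lem:one} therefore applies to the $i$th call and gives $\hat y_i\in I_0(S)$, which is the statement for $i$. Taking $i=d$ shows that the output lies in $P_0(S)$.

\emph{Privacy.} Let $\cA$ be Algorithm~\ref{alg:high}, and fix neighbors $S$ and $S'$. The input of $\cA$ is consulted only in lines~\ref{line:block} and~\ref{line:measure} of Algorithm~\ref{alg:one}. Let $\cB$ be the same algorithm, except that line~\ref{line:block} always uses the fixed dataset $S'$ in place of the input.

Then $\cB$ consults its input only in line~\ref{line:measure}, at most $3dL$ times. By Claim~\ref{claim:scales}, each function measured there is the depth of a point in a chain, whatever the earlier answers were, and so has sensitivity at most $1$. By Lemma~\ref{lem:noise}, $\cB$ is $(\eps,\delta)$-DP.

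Run $\cA$ and $\cB$ with the same noise. On input $S'$ they coincide by definition. On input $S$ they coincide step by step, because Lemma~\ref{lem:one}(i) applies to every call made by $\cA(S)$. Hence, for every event $E$,
\[
\Pr[\cA(S)\in E]=\Pr[\cB(S)\in E]\le e^\eps\Pr[\cB(S')\in E]+\delta=e^\eps\Pr[\cA(S')\in E]+\delta .\qedhere
\]
\end{proof}

\end{document}
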